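\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}

\title{Load Balancing with Explicit Predictors:\\ Mixing $\ell$ Hypotheses Costs $\Theta(\sqrt{\ell})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eli\'a\v{s}, Kaplan, Mansour, and Moran showed that online load balancing on unrelated machines has randomized competitive ratio $\Theta(\log\ell)$ when the frequencies of the job types agree with one of $\ell$ known hypotheses. We determine how far this guarantee extends. If the input may be a \emph{mixture} of the hypotheses, the optimal ratio is exponentially larger: it is $\Theta(\sqrt\ell)$. For mixtures of at most $s\le\sqrt\ell$ hypotheses it is $\Theta(s\log(1+\ell/s^2))$. The square root is the worst that can happen in a given dimension: every hypothesis class of rank $d$, finite or not, admits ratio $O(\sqrt d)$. In the agnostic setting, a multiplicative error $\eta$ multiplies each of these ratios by $\Theta(\eta)$, until they reach the ratio $\Theta(\log m)$ attainable on $m$ machines without predictions.

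The bounds are tight in all these parameters simultaneously. The lower bounds come from a single construction and hold for randomized fractional algorithms. The matching algorithms are deterministic and integral.
\end{abstract}

\section{Introduction}

We study the limits of learning-augmented algorithms with \emph{explicit predictors}, a framework due to Eli\'a\v{s}, Kaplan, Mansour, and Moran~\cite{EKMM}. In this framework, past data is summarized by a hypothesis class $\Hc$. The online algorithm learns, while serving the input, which hypotheses remain plausible. In load balancing, a hypothesis gives the frequency of each job type. If one of $\ell$ hypotheses is correct, a randomized algorithm of~\cite{EKMM} is $O(\log\ell)$-competitive, however many machines there are.

Consider a cluster shared by $\ell$ applications. Each generates jobs with its own frequencies, and we know these exactly. The result above applies when a single application is running. When several run together, with unknown intensities, the input is a convex combination of the hypotheses and may be far from each of them. In online learning with linear losses, competing with the convex hull of $\ell$ experts is no harder than competing with the best expert, so one might hope to keep a logarithmic ratio. On the other hand, the obvious strategy reserves capacity for each application separately and has ratio $O(\ell)$.

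We show that the answer is $\Theta(\sqrt\ell)$. In particular, $O(\log^2m)$ perfectly known applications can make load balancing on $m$ machines as hard, up to a constant factor, as it is with no information. Without mixing, this takes $m^{\Omega(1)}$ hypotheses. The upper bound uses only the fact that the hypotheses lie in a subspace of low dimension, so it applies to infinite classes, where a bound in terms of $|\Hc|$ says nothing.

\subsection{Performance bounds}

Figure~\ref{fig:summary} lists the results. Its first row concerns the finite classes studied in~\cite{EKMM}. There we show that the product of the error and $\log\ell$ in their agnostic bound is necessary, and that the extra factor $\log\tau$ in their deterministic bound is not. The latter is a short observation. The main contributions are the lower bound construction and the predictor for classes of low rank.

\begin{figure}[ht]
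\centering
\begin{tabular}{llll}
\toprule
hypothesis class & upper bound in \cite{EKMM} & lower bound from \cite{EKMM} & this paper\\
\midrule
$\ell\ge2$ hypotheses & $O(\eta\log\ell)$ rand. & $\Omega(\log\ell)$ & $\Theta(\eta\log\ell)$\\
 & $O(\eta\log\ell\log\tau)$ det. & &\\
mixtures of $s\le\sqrt\ell$ & -- & $\Omega(\log\ell)$ & $\Theta(\eta s\log(1+\frac{\ell}{s^2}))$\\
all mixtures & -- & $\Omega(\log\ell)$ & $\Theta(\eta\sqrt\ell)$\\
rank $d$ & -- & $\Omega(\log d)$ & $\Theta(\eta\sqrt d)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios. Here $\eta\ge1$ is the error, $\eta=1$ is the realizable setting, and $\tau$ is the number of job types. The last column holds for deterministic and for randomized algorithms. On $m$ machines, each of its entries is capped at $\Theta(\log m)$.}
\label{fig:summary}
\end{figure}

\subsubsection*{Organization}
Section~\ref{sec:results} gives the model and the two theorems, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:warmup} treats finite classes and reduces scheduling to a learning task. Section~\ref{sec:predictors} solves that task for classes of low rank and for sparse mixtures. Section~\ref{sec:lower} proves the lower bounds and can be read directly after Section~\ref{sec:results}.

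\section{Main Results}
\label{sec:results}

There are $m\ge2$ machines. A job of \emph{type} $p\in(0,\infty]^m$ takes time $p(i)$ on machine $i$, and at least one of these times is finite. An instance $I$ is a sequence of $n$ jobs, with $n$ unknown. Each job must be assigned irrevocably when it arrives. The objective is the makespan, that is, the largest load of a machine. Its offline optimum is $\OPT(I)$. We write $\log$ for the binary logarithm and compare vectors coordinatewise.

\paragraph{Hypotheses.}
A hypothesis is a probability vector $f$ on a finite set $T$ of types. The algorithm is given a class $\Hc$ of hypotheses on $T$, possibly infinite. Let $x_p$ be the number of jobs of type $p$ in $I$, and let $f^\star=x/n$. If $f$ and $f^\star$ have the same support, the \emph{error} of $f$ is $\alpha\beta$, where
\[
\alpha=\max_p f_p/f^\star_p,\qquad \beta=\max_p f^\star_p/f_p,
\]
with maxima over the support. This is the measure used in~\cite{EKMM}. If the supports differ, we set the error to $n+1$.\footnote{The quantity $\alpha\beta$ of~\cite{EKMM} is at least $n+1$ in this case, so our upper bounds hold for their definition too. Our lower bounds use equal supports.} We say that $I$ has error at most $\eta$ if some $f\in\Hc$ does. Error $1$ means $f^\star\in\Hc$, which is the \emph{realizable} setting. The order of the jobs is always arbitrary.

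\subsection{Mixtures of Hypotheses}

Given hypotheses $f^1,\dots,f^\ell$, called \emph{components}, an \emph{$s$-mixture} is a convex combination of at most $s$ of them. For integers $1\le s\le\ell$, put
\[
\rho(\ell,s)=
\begin{cases}
s\log(1+\ell/s^2)&\text{if } s\le\sqrt\ell,\\
\sqrt\ell&\text{if } s\ge\sqrt\ell.
\end{cases}
\]

\begin{theorem}[Mixtures]
\label{thm:mix}
Let $\Hc$ be the class of $s$-mixtures of $\ell$ given components. There is a deterministic algorithm which, for every $\eta\ge1$, has competitive ratio
\[
O\big(\min\{\log m,\ \eta\,\rho(\ell,s)\}\big)
\]
on instances of error at most $\eta$. Conversely, for all $m,\ell,s,\eta$ there are components for which every randomized algorithm has ratio $\Omega(\min\{\log m,\ \eta\,\rho(\ell,s)\})$ on such instances.
\end{theorem}

The lower bound starts from the adversary of Azar, Naor, and Rom~\cite{ANR}, who releases jobs along a root-to-leaf path in a binary tree of depth $D$. Describing each path by its own hypothesis takes $2^{\Omega(D)}$ hypotheses. We instead color each node by its depth and its last $\log D$ turns, and let each color class be a component. There are at most $D^2$ colors. A mixture containing a path must then also contain all other nodes of the same colors, and there are exponentially many of them. We show that they are spread so thinly in \emph{every} subtree that the optimum remains constant.

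\subsection{Classes of Low Rank}

The \emph{rank} of $\Hc$ is the dimension of its linear span. Mixtures of $\ell$ components have rank at most $\ell$. A general class of rank $d$, however, need not lie in the convex hull of $d$ probability vectors.

\begin{theorem}[Size and rank]
\label{thm:rank}
Let $\Hc$ have rank at most $d$ and size at most $\ell$, where $\ell=\infty$ is allowed. There is a deterministic algorithm which, for every $\eta\ge1$, has competitive ratio
\[
O\big(\min\{\log m,\ \eta\sqrt d,\ \eta\log(2\ell)\}\big)
\]
on instances of error at most $\eta$. Conversely, for all $m,d,\ell,\eta$ there is such a class for which every randomized algorithm has ratio $\Omega(\min\{\log m,\ \eta\sqrt d,\ \eta\log(2\ell)\})$ on such instances.
\end{theorem}

The predictor behind the bound $\sqrt d$ makes a large reservation before it has learned anything. It sets aside room for $R$ copies of a centrally located workload. A log-determinant potential shows that only $O(d/R)$ corrections are then needed, each of constant cost. Taking $R$ of order $\sqrt d$ balances the two terms.

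In both theorems the algorithm does not know $\eta$ and assigns jobs integrally. The lower bounds hold even if $\eta$ is known, jobs may be split, and all processing times are in $\{1,\infty\}$. Our bounds concern competitive ratios only. The predictors solve convex programs exactly, and we do not analyze their running time.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{EKMM}. From it we take the model, the error measure, and the plan of forecasting job counts, scheduling each forecast offline, and doubling a guess of the optimum. Its $\Omega(\log\ell)$ lower bound uses one hypothesis for each path of the adversary of~\cite{ANR}. It does not consider mixtures or rank, and it gives no lower bound involving the error.

Lattanzi et al.~\cite{LLMV} and Li and Xian~\cite{LX} use predicted machine weights, and Dinitz et al.~\cite{DILMV} combine $\ell$ such predictions at a loss of $O(\log\ell)$. These methods give fractional schedules, whose online rounding loses a factor growing with $m$. For online covering, Anand et al.~\cite{AGKP} and Kevi and Nguyen~\cite{KN} compete with combinations of suggested \emph{solutions}, at a loss logarithmic in their number. In our setting the \emph{inputs} are combined, and Theorem~\ref{thm:mix} rules out such a bound. Hazan et al.~\cite{HKLM} replace the number of experts by a rank in regret bounds, also using ellipsoids. We are not aware of earlier bounds for load balancing in terms of mixtures or rank.

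The ingredients of our predictors are classical. The potential in Section~\ref{sec:rank} is the value of a $D$-optimal design, the dual of John's ellipsoid problem~\cite{John,KW}. The determinant estimate in its analysis is the Ball--Barthe inequality~\cite{Barthe}. Related barriers underlie the $\sqrt{\mathrm{rank}}$ interior point method of Lee and Sidford~\cite{LS}. The normalization in Section~\ref{sec:sparse} is the finite-dimensional form of Lozanovski\u{\i}'s factorization~\cite{Loz}. The update there is an entropic projection, in the spirit of Winnow~\cite{Lit} and of the treatment of online set cover in~\cite{BGMN}. We prove what we need of these tools, and use only the following two results without proof.

\begin{proposition}[Lenstra, Shmoys, and Tardos~\cite{LST}]
\label{prop:lst}
Suppose that a set of jobs has a fractional assignment of makespan at most $C$ which uses only processing times at most $c$. Then it has an integral assignment of makespan at most $C+c$.
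\end{proposition}

\begin{proposition}[Aspnes et al.~\cite{AAFPW}]
\label{prop:logm}
There is a deterministic online algorithm for unrelated machines whose makespan on every instance $I$ is $O(\log m)\OPT(I)$.
\end{proposition}

\section{Warm-up: Finite Hypothesis Classes}
\label{sec:warmup}

For $c>0$, let $P_c$ be the set of workloads that fit fractionally within time $c$. Formally, $y\in\R^T_{\ge0}$ belongs to $P_c$ if there are numbers $z_{pi}\ge0$, indexed by the pairs with $p(i)\le c$, such that
\[
\sum_i z_{pi}=y_p\quad\text{for each type $p$},\qquad
\sum_p p(i)z_{pi}\le c\quad\text{for each machine $i$}.
\]
The set $P_c$ is compact, convex, and down-closed in $\R^T_{\ge0}$. The predictors use nothing else about it.

\paragraph{Learning task.}
Fix $c$ and write $P=P_c$. A \emph{target} is a nonnegative multiple of a hypothesis that lies in $P$. Jobs with types in $T$ arrive one by one, and $x$ denotes the current vector of counts, including the newest job. A target $h$ is \emph{consistent} if $h\ge x$.

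At any time, the predictor may issue a \emph{prediction} $q\in\gamma P$, for a $\gamma>0$ of its choice, at cost $\gamma+1$. The newest job, of type $p$, is \emph{covered} if $q_p\ge x_p$ for some prediction $q$ issued so far. If it is not covered, the predictor must either issue a prediction that covers it, which we call a \emph{switch}, or stop and return ERR. It may return ERR only when no target is consistent. A predictor has \emph{loss at most $L$} if its total cost is at most $L$ for every $c$ and every job sequence.

\paragraph{Predictor.}
Let $\Hc=\{f^1,\dots,f^\ell\}$, and let $h^i$ be the largest multiple of $f^i$ in $P$. At the start, and whenever a job is not covered, compute $A=\{i: h^i\ge x\}$. If $A$ is empty, return ERR. Otherwise predict
\[
q=\frac{2}{|A|}\sum_{i\in A}h^i .
\]

\begin{lemma}
\label{lem:finite}
This predictor solves the learning task with loss at most $3\log(2\ell)$.
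\end{lemma}
\begin{proof}
Every target is dominated by some $h^i$, so ERR is returned correctly. Each prediction satisfies $q\ge x$ when issued, and $q\in2P$ by convexity. If a later job has $x_p>q_p$, then by Markov's inequality fewer than half of the indices in $A$ have $h^i_p\ge x_p$. Hence there are at most $1+\log\ell$ predictions, each of cost $3$.
\end{proof}

A median of nonnegative numbers is at most twice their mean. So the same reasoning removes the factor $\log\tau$ from the analysis of the median predictor of~\cite{EKMM}.

\paragraph{Algorithm.}
The following algorithm works with any predictor. Start with $c=\min_ip(i)$, where $p$ is the type of the first job. For every prediction $q\in\gamma P_c$, prepare a schedule for $\lfloor q_p\rfloor$ jobs of each type $p$. By Proposition~\ref{prop:lst}, makespan $(\gamma+1)c$ suffices. Place the $k$th arriving job of type $p$ in the $k$th slot of type $p$ of a prediction that covers it. On ERR, double $c$ and restart the predictor, feeding it the input from the beginning. Jobs already placed stay where they are.

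If no multiple of any hypothesis dominates the current counts, the algorithm gives up, and we regard its makespan as infinite from then on. Otherwise a consistent target exists for all large $c$, so the current job is placed after finitely many doublings.

\begin{lemma}
\label{lem:reduction}
If $\Hc$ has a deterministic predictor with loss at most $L$, then there is a deterministic algorithm with makespan $O(\min\{\log m,\eta L\})\OPT(I)$ on every instance $I$ of error at most $\eta$.
\end{lemma}
\begin{proof}
Let $f\in\Hc$ have error at most $\eta$, and let $x$ be the final counts. Suppose first that $f$ and $x$ have the same support. Then $h=\beta nf$ satisfies $x\le h\le\eta x$. For $c\ge\eta\OPT(I)$ we have $\eta x\in P_c$. Thus $h$ is a target that stays consistent, and ERR is never returned. The first guess is at most $\OPT(I)$, so the last is at most $2\eta\OPT(I)$. A guess $c$ adds at most $Lc$ to any load. Summing over the guesses, the algorithm above has makespan at most $4\eta L\OPT(I)$.

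If the supports differ, then $\eta>n$. Sending every job to its fastest machine gives makespan at most $n\OPT(I)\le\eta\OPT(I)$, and we may assume $L\ge1$.

It remains to combine these two algorithms with that of Proposition~\ref{prop:logm}, which is standard (see~\cite{ABM}). Simulate all three on the whole input. Assign each job as does the algorithm whose makespan, including that job, is smallest. Consider the last time one of the three is followed. All jobs assigned by its rule belong to its schedule at that time, whose makespan is at most the smallest of the three final makespans. The combination therefore loses a factor of at most $3$.
\end{proof}

\section{Predictors for Infinite Classes}
\label{sec:predictors}

\subsection{Classes of Low Rank}
\label{sec:rank}

The set $K=P\cap\spn\Hc$ is compact and convex, and it contains all targets. If a coordinate $p$ vanishes on all of $K$, we return ERR when a job of type $p$ arrives. We delete these coordinates and assume that some remain. Then $K$ contains a strictly positive vector.

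Let $V=\spn K$. Our bound increases with $d$, so we may assume $\dim V=d$. Write $V=\{(a_p^\top\theta)_{p\in T}:\theta\in\R^d\}$, where the vectors $a_p$ are nonzero and span $\R^d$. For strictly positive $y\in\R^T$, define
\[
\psi(y)=\max_{w}\ \frac12\ln\det\Big(\sum_{p\in T}w_p\,\frac{a_pa_p^\top}{y_p^2}\Big),
\]
where $w$ ranges over the probability vectors on $T$. The important property is the third one below: a large relative change in a \emph{single} coordinate is visible in $\psi$, however many coordinates there are.

\begin{lemma}
\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}
\item[(i)] It is continuous and nonincreasing, and $\psi(ty)=\psi(y)-d\ln t$ for $t>0$.
\item[(ii)] It attains a minimum over the strictly positive vectors of $K$.
\item[(iii)] For all strictly positive $z,z'\in V$ and all $p\in T$,
\[
\psi(z)+\psi(z')-2\psi\Big(\frac{z+z'}2\Big)\ \ge\ \Big(\frac{z'_p-z_p}{z'_p+z_p}\Big)^2 .
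\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Monotonicity and the scaling identity follow from the definition. Together they give $|\psi(y)-\psi(y')|\le d\ln t$ whenever $y/t\le y'\le ty$, which proves continuity.

(ii) Each $a_p$ belongs to a basis $\{a_{p'}:p'\in S\}$. Taking $w$ uniform on $S$ gives $\psi(y)\ge C_S-\sum_{p'\in S}\ln y_{p'}$ for a constant $C_S$. As $K$ is bounded, $\psi(y)\to\infty$ when $y\in K$ and $y_p\to0$. So the sublevel sets of $\psi$ in $K$ are compact.

(iii) Put $y=(z+z')/2$, $b_p=a_p/y_p$, and $u_p=(z'_p-z_p)/(z'_p+z_p)$. Then $|u_p|<1$, $z'_p=(1+u_p)y_p$, and $z_p=(1-u_p)y_p$. Since $z'-z\in V$, there is $\theta\in\R^d$ with $u_p=b_p^\top\theta$ for all $p$.

Let $w$ attain the maximum in $\psi(y)$, and let $M=\sum_pw_pb_pb_p^\top$, which is positive definite. Moving $w$ towards the point mass at $p$ changes $\ln\det M$ at rate $b_p^\top M^{-1}b_p-d$. By optimality,
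\begin{equation}
\label{eq:kw}
b_p^\top M^{-1}b_p\le d\qquad\text{for all }p.
\end{equation}
Since $\sum_pw_pb_p^\top M^{-1}b_p=\operatorname{tr}(M^{-1}M)=d$, equality holds in~\eqref{eq:kw} whenever $w_p>0$.

For $\zeta\in\R^T$, let $\varphi(\zeta)=\frac12\ln\det\sum_pw_pe^{-2\zeta_p}b_pb_p^\top$. By the Cauchy--Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $\zeta$. Hence $\varphi$ is convex. We have $\varphi(0)=\psi(y)$ and $\partial_p\varphi(0)=-w_pb_p^\top M^{-1}b_p=-dw_p$. Taking $\zeta_p=\ln(1+u_p)$ gives
\[
\psi(z')\ \ge\ \varphi(\zeta)\ \ge\ \psi(y)-d\sum_pw_p\ln(1+u_p).
\]
The same holds for $z$ with $-u_p$ in place of $u_p$. Adding the two inequalities,
\[
\psi(z)+\psi(z')-2\psi(y)\ \ge\ -d\sum_pw_p\ln(1-u_p^2)\ \ge\ d\sum_pw_pu_p^2\ =\ d\,\theta^\top M\theta .
\]
Finally, Cauchy--Schwarz and~\eqref{eq:kw} give $u_p^2\le(b_p^\top M^{-1}b_p)(\theta^\top M\theta)\le d\,\theta^\top M\theta$ for every $p$.
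\end{proof}

\paragraph{Predictor.}
Let $\mu$ be a minimizer from Lemma~\ref{lem:psi}(ii), and let $R=3\sqrt d$. Predictor~\ref{pred:rank} reserves a large multiple of $\mu$ and then follows the consistent vector of smallest potential.

\begin{algorithm2e}[ht]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\DontPrintSemicolon
\caption{class of rank $d$}
\label{pred:rank}
predict $4R\mu$\;
\For{each job that is not covered}{
  \lIf{no $y\in K$ satisfies $y\ge x$}{return ERR}
  choose $y$ minimizing $\psi(R\mu+y)$ over $\{y\in K: y\ge x\}$\;
  predict $4y$\;
}
\end{algorithm2e}

\begin{lemma}
\label{lem:rank}
Predictor~\ref{pred:rank} solves the learning task with at most $3\sqrt d$ switches and loss at most $28\sqrt d$.
\end{lemma}
\begin{proof}
Every switch covers the current job, and ERR is returned correctly because $K$ contains all targets. Let $K_j$ and $y^j$ be the feasible set and the minimizer at the $j$th switch. Put $K_0=K$, $y^0=\mu$, and $z^j=R\mu+y^j$. The sets $K_0\supseteq K_1\supseteq\cdots$ are convex. Note that $y^0$ minimizes $\psi(R\mu+y)$ over $K_0$. Indeed, for $y\in K$ the vector $(R\mu+y)/(R+1)$ is strictly positive and lies in $K$, so
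\[
\psi(R\mu+y)\ge\psi(\mu)-d\ln(R+1)=\psi(z^0).
\]

Suppose that switch $j+1$ is caused by a job of type $p$. The job was not covered, so $x_p>4R\mu_p$ and $x_p>4y^j_p$. (For $j=0$, the second inequality follows from the first.) Hence $z^j_p<x_p/2$, whereas $z^{j+1}_p\ge x_p$. The right-hand side in Lemma~\ref{lem:psi}(iii), applied to $z^j$ and $z^{j+1}$, is therefore at least $1/9$. Since $(y^j+y^{j+1})/2\in K_j$, the minimality of $y^j$ gives
\[
\psi(z^j)+\psi(z^{j+1})\ \ge\ 2\psi\Big(\frac{z^j+z^{j+1}}2\Big)+\frac19\ \ge\ 2\psi(z^j)+\frac19 .
\]
So each switch raises the potential by at least $1/9$. After $\sigma$ switches, Lemma~\ref{lem:psi}(i) yields
\[
\frac\sigma9\ \le\ \psi(z^\sigma)-\psi(z^0)\ \le\ \psi(R\mu)-\psi((R+1)\mu)\ =\ d\ln\Big(1+\frac1R\Big)\ \le\ \frac dR .
\]
Thus $\sigma\le3\sqrt d$, and the loss is at most $4R+1+5\sigma\le28\sqrt d$.
\end{proof}

\subsection{Sparse Mixtures}
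\label{sec:sparse}

Now let $\Hc$ consist of the $s$-mixtures of $f^1,\dots,f^\ell$, where $s\le\sqrt\ell$. We first rescale the components. Let $Q=\{\lambda\ge0:\sum_i\lambda_if^i\in P\}$. Discard the components whose coefficient vanishes on all of $Q$, since no target uses them. If none remain, return ERR at the first job.

Let $\nu$ maximize $\sum_i\ln\nu_i$ over $Q$. First-order optimality gives $\sum_i\lambda_i/\nu_i\le\ell$ for all $\lambda\in Q$. Put $g^i=\nu_if^i$ and $\mu=\sum_ig^i$, so that $\mu\in P$. Every target then has the form
\begin{equation}
\label{eq:target}
h=\sum_i\lambda_ig^i,\qquad \lambda\ge0,\qquad \sum_i\lambda_i\le\ell,\qquad |\{i:\lambda_i>0\}|\le s .
\end{equation}

Coefficients below $s$ will be absorbed by an initial reservation. We encode the others by their binary order of magnitude. Let $E$ be the set of pairs $e=(i,k)$, where $i$ is a component and $k$ is an integer with $0\le k\le\log(\ell/s)$. Define
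\[
g^e=2^ks\,g^i,\qquad \pi_e=4^{-k},\qquad G\xi=\sum_{e\in E}\xi_eg^e\quad\text{for }\xi\in\R^E .
\]
Note that $G\pi\le2s\mu$. Let $\KL(u\|v)=\sum_e\big(u_e\ln(u_e/v_e)-u_e+v_e\big)$; each summand is nonnegative. Put
\[
\Phi(\xi)=\KL(\pi+\xi\,\|\,\pi),\qquad \Lambda=2s\ln(1+\ell/s^2).
\]
The function $\Phi$ is convex and differentiable on $[0,1]^E$, and its minimum is $\Phi(0)=0$.

\begin{lemma}
\label{lem:encode}
For every target $h$ there is $\xi^h\in\{0,1\}^E$ with $G\xi^h\le h\le s\mu+2G\xi^h$ and $\Phi(\xi^h)\le\Lambda$.
\end{lemma}
\begin{proof}
Write $h$ as in~\eqref{eq:target}. For each $i$ with $\lambda_i\ge s$, select the pair $(i,k)$ with $2^ks\le\lambda_i<2^{k+1}s$. Let $\xi^h$ indicate the selected pairs. The two vector inequalities hold component by component. Since $\pi_e\ln(1+1/\pi_e)\le1$, a selected pair $e=(i,k)$ contributes
\[
(1+\pi_e)\ln(1+1/\pi_e)-1\ \le\ \ln(1+4^k)\ \le\ 2\ln(1+\lambda_i/s)
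\]
to $\Phi(\xi^h)$. The other pairs contribute nothing. At most $s$ pairs are selected, and their coefficients sum to at most $\ell$. Concavity of the logarithm gives $\Phi(\xi^h)\le\Lambda$.
\end{proof}

\paragraph{Predictor.}
Predictor~\ref{pred:sparse} keeps a compact convex set $X$ that contains the encodings of all consistent targets. Each uncovered job supplies a new linear constraint.

\begin{algorithm2e}[ht]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\DontPrintSemicolon
\caption{$s$-mixtures}
\label{pred:sparse}
$X:=\{\xi\in[0,1]^E: G\xi\in P,\ \Phi(\xi)\le\Lambda\}$\;
predict $32s\mu$\;
\For{each job that is not covered, of type $p$}{
  $a_e:=\min\{1,\ 4g^e_p/x_p\}$ for each $e\in E$\;
  $X:=\{\xi\in X: a^\top\xi\ge1\}$\;
  \lIf{$X=\emptyset$}{return ERR}
  choose $\xi$ minimizing $\Phi$ over $X$, and predict $16\,G\xi$\;
}
\end{algorithm2e}

\begin{lemma}
\label{lem:sparse}
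For $s\le\sqrt\ell$, Predictor~\ref{pred:sparse} solves the learning task with loss $O(s\log(1+\ell/s^2))$.
\end{lemma}
\begin{proof}
A switch covers the current job, because $1\le a^\top\xi\le4(G\xi)_p/x_p$.

Let $h$ be a currently consistent target; it was then consistent at all earlier times. By Lemma~\ref{lem:encode} and down-closure of $P$, the vector $\xi^h$ belongs to the initial set $X$. Whenever a constraint is added, we have $s\mu_p<x_p/32$ and $x_p\le h_p\le s\mu_p+2(G\xi^h)_p$. Hence $(G\xi^h)_p\ge x_p/4$. In other words, the numbers $4g^e_p/x_p$ with $\xi^h_e=1$ sum to at least $1$. This remains true when each is truncated at $1$, so $a^\top\xi^h\ge1$. Thus $\xi^h$ is still in $X$, and ERR is returned correctly.

Consider a switch. Let $\xi$ and $\xi'$ be the minimizers of $\Phi$ before and after it, where $\xi=0$ at the first switch. Put $v=\pi+\xi$ and $u=\pi+\xi'$. Then $a^\top u\ge1$. Since the job was not covered,
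\[
a^\top v\ \le\ \frac4{x_p}\big(2s\mu_p+(G\xi)_p\big)\ <\ 4\Big(\frac1{16}+\frac1{16}\Big)=\frac12 .
\]
The point $\xi'$ lies in the convex set over which $\xi$ minimizes $\Phi$. Therefore
\[
\Phi(\xi')-\Phi(\xi)=\KL(u\|v)+\nabla\Phi(\xi)^\top(\xi'-\xi)\ \ge\ \KL(u\|v).
\]
Let $\tilde v_e=2^{a_e}v_e$. Expanding $\KL(u\|\tilde v)\ge0$ and using $2^t-1\le t$ on $[0,1]$, we get
\[
\KL(u\|v)\ \ge\ (\ln2)\,a^\top u-\sum_e(2^{a_e}-1)v_e\ \ge\ \ln2-\frac12\ >\ \frac16 .
\]
As $0\le\Phi\le\Lambda$ on $X$, there are at most $6\Lambda$ switches, each of cost $17$. The loss is at most $32s+1+102\Lambda$. This has the claimed order because $\ell/s^2\ge1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:mix} and~\ref{thm:rank}]
We apply Lemma~\ref{lem:reduction}. For Theorem~\ref{thm:mix}, use Lemma~\ref{lem:sparse} if $s\le\sqrt\ell$, and Lemma~\ref{lem:rank} with $d=\ell$ otherwise. For Theorem~\ref{thm:rank}, use the better of Lemmas~\ref{lem:finite} and~\ref{lem:rank}.
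\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The construction has integer parameters $a\ge0$ and $b,r\ge1$. We put $B=2^a$ and fix an integer depth $D$ with $1\le D\le Bbr$. An input will mix at most $B$ components and have error at most $r$. The case $b=r=1$, $D=B$ is the coloring described in Section~\ref{sec:results}, and it already gives the bound $\Omega(\sqrt\ell)$.

\paragraph{Machines and jobs.}
The machines are the strings in $\{0,1\}^D$, viewed as the leaves of a binary tree. A \emph{node} is a string $v$ of length $|v|<D$. There are $n_v=2^{D-|v|}$ machines with prefix $v$. A job of type $v$ takes time $1$ on these machines and $\infty$ on the others.

\paragraph{Hypotheses.}
A node $v$ belongs to \emph{stage} $k=\lfloor|v|/r\rfloor$ and to \emph{block} $\lfloor k/b\rfloor\in\{0,\dots,B-1\}$. We ignore empty blocks. The \emph{window} of block $j$ is the set of bit positions
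\[
W_j=\{\,ir : i\in\mathbb Z,\ jb-a<i<(j+1)b\,\}\cap\{1,\dots,D\}.
\]
It has at most $a+b-1$ elements. For $w\in\{0,1\}^{W_j}$, define a vector of job counts by
\[
g^{j,w}_v=
\begin{cases}
n_v&\text{if $v$ is in block $j$ and $v_t=w_t$ for all $t\in W_j$ with $t\le|v|$},\\
0&\text{otherwise}.
\end{cases}
\]
These vectors are nonzero, and their normalizations are our components. There are at most $B\,2^{a+b-1}=B^22^{b-1}$ of them. For a leaf $u$, let
\[
h^u=\sum_jg^{j,\,u|_{W_j}} .
\]
The normalization of $h^u$ is a $B$-mixture. It depends only on the bits $u_{ir}$ with $1\le i<Bb$, so there are at most $2^{Bb-1}$ distinct vectors $h^u$. Call a node $v$ \emph{active} if $h^u_v>0$, in which case $h^u_v=n_v$. All proper prefixes of $u$ are active.

\paragraph{Instances.}
The instance $I_u$ begins with rounds $t=0,\dots,D-1$. Round $t$ consists of $rn_v$ jobs of type $v=u_1\cdots u_t$. After the last round come $n_v$ jobs of each remaining active type $v$. The counts $x$ of $I_u$ satisfy $h^u\le x\le rh^u$. So the normalization of $h^u$ has error at most $r$ on $I_u$.

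\begin{lemma}
\label{lem:density}
For every leaf $u$ and node $v$, the sum of $h^u_{v'}$ over the nodes $v'$ with prefix $v$ is at most $4rn_v$.
\end{lemma}
\begin{proof}
Let $k_0$ be the stage of $v$. Consider a depth $t$ with $|v|\le t<D$, and write its stage as $k=jb+i$ with $0\le i<b$. The positions $i'r$ with
\[
\max\{k_0,\ jb-a\}<i'\le k
\]
belong to $W_j$, exceed $|v|$, and are at most $t$. There are $\min\{k-k_0,\ a+i\}$ of them. In a uniformly random extension of $v$ to length $t$, the bits at these positions are independent and uniform. An active node must agree with $u$ at all of them. So the fraction of extensions that are active is at most
\[
2^{-\min\{k-k_0,\,a+i\}}\ \le\ 2^{-(k-k_0)}+2^{-a-i}.
\]
The numbers $n_{v'}$ of all extensions $v'$ of length $t$ sum to $n_v$, and each stage contains at most $r$ depths. The sum in the lemma is therefore at most
\[
rn_v\Big(\sum_{k\ge k_0}2^{-(k-k_0)}+\sum_{j=0}^{B-1}\sum_{i=0}^{b-1}2^{-a-i}\Big)\ \le\ rn_v\,(2+2B2^{-a})\ =\ 4rn_v.\qedhere
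\]
\end{proof}

\begin{lemma}
\label{lem:opt}
For every leaf $u$, we have $\OPT(I_u)\le6r$.
\end{lemma}
\begin{proof}
Spread the jobs of round $t$ evenly over the machines that agree with $u$ in the first $t$ bits and differ from it in bit $t+1$. These sets of machines are disjoint for different $t$, and each machine in them receives $2r$ jobs.

For the remaining jobs, give every machine $4r$ further slots. Go through the nodes in order of decreasing depth, placing each job in any free slot below its node. When $v$ is processed, only jobs whose types have prefix $v$ occupy the $4rn_v$ slots below $v$. By Lemma~\ref{lem:density}, these slots do not run out.
\end{proof}

\begin{lemma}
\label{lem:alg}
Every randomized online algorithm, even one that may split jobs, has expected makespan at least $rD$ on some instance $I_u$.
\end{lemma}
\begin{proof}
We may assume that the algorithm uses only finite processing times. Choose $u$ uniformly at random, and fix a round $t$. Condition on the algorithm's random bits and on $v=u_1\cdots u_t$. This determines the input up to the end of round $t$, and hence the assignment of the $rn_v$ jobs of that round. The machine $u$ is still uniform among the $n_v$ machines below $v$. So it receives expected load $r$ in round $t$. Summing over the rounds, its expected load is at least $rD$. Averaging over $u$ gives the lemma.
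\end{proof}

By Lemmas~\ref{lem:opt} and~\ref{lem:alg}, the competitive ratio on the instances $I_u$ is at least $D/6$. An additive constant in the definition of the ratio does not help. Repeating every job $N$ times leaves the frequencies unchanged and multiplies both bounds by $N$.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:mix} and~\ref{thm:rank}]
In both cases we take $r=\lfloor\eta\rfloor\ge\eta/2$ and $D=\min\{Bbr,\lfloor\log m\rfloor\}$. All jobs take infinite time on the $m-2^D$ surplus machines. It remains to choose $B$ and $b$.

For Theorem~\ref{thm:mix}, put $s'=\min\{s,\sqrt\ell\}$ and $z=\ell/(s')^2\ge1$, so that $\rho(\ell,s)=s'\log(1+z)$. Let $B$ be the largest power of two not exceeding $s'$, and let $b=1+\lfloor\log z\rfloor$. There are at most $B^22^{b-1}\le\ell$ components, and we repeat some to get exactly $\ell$. Since $B\le s$, every $I_u$ has error at most $\eta$ with respect to the class of $s$-mixtures. Moreover, $B\ge s'/2$ and $b\ge\max\{1,\log z\}\ge\frac12\log(1+z)$. Hence $Bbr\ge\eta\,\rho(\ell,s)/8$.

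For Theorem~\ref{thm:rank}, let $b=1$, and let $B$ be the largest power of two not exceeding $\min\{\sqrt d,\log(2\ell)\}$. Let $\Hc$ consist of the normalizations of the vectors $h^u$. Its size is at most $2^{B-1}\le\ell$. It lies in the span of the components, so its rank is at most $B^2\le d$. Every $I_u$ has error at most $\eta$, and $Bbr\ge\frac\eta4\min\{\sqrt d,\log(2\ell)\}$.
\end{proof}

The bound $\Omega(\sqrt\ell)$ does not rely on any difficulty in telling the components apart. For $b=r=1$ their supports are disjoint, so each job identifies its component. Also, the component of block $t$ used in $I_u$ depends only on $u_1\cdots u_t$. It can therefore be released in full during round $t$, and Lemma~\ref{lem:alg} holds by the same proof. In the example from the introduction, the ratio is thus $\Omega(\sqrt\ell)$ even if each application that runs announces itself and submits all its jobs at once.

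\end{document}
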